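# A Sharp Bound on the Efficiency Loss of the Learning Equation for Observable Operator Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs), including hidden Markov models (HMMs), can be estimated by solving a linear learning equation that contains two free matrices, the characterizer and the indicator. Spectral learning, efficiency sharpening and error controlling are different ways of choosing them. We ask how much statistical efficiency is lost under the *best* choice, and determine the worst case up to a constant factor. Consider an $m$-dimensional process whose past and future have dependence of logarithmic strength at most $A\le1$, forgotten at a fixed exponential rate. With canonical-correlation weights and long strings, the asymptotic covariance is at most $1+\mathcal O(A^2m)$ times the Cramér–Rao bound, regardless of the alphabet, the smallest probability and the conditioning. Conversely, for every $m\ge16$ there is such an HMM, with $m$ states and seven symbols, on which every choice of strings and matrices loses a factor of at least $1+A^2(m-15)/1000$. We also show that the error controlling choice can lose an unbounded factor in dimension two.

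## 1 Introduction

An observable operator model describes a stochastic symbol sequence by one matrix per symbol (Jaeger, 2000). These matrices can be estimated without maximizing a likelihood. One counts strings, compresses the counting matrices with a *characterizer* $C$ and an *indicator* $Q$, and solves a linear system, the *learning equation*. Every nondegenerate pair $(C,Q)$ gives a consistent estimator, but the variance depends on the pair.

Two principles for choosing the pair have been developed. The *efficiency sharpening* (ES) algorithm of Jaeger et al. (2005) is statistical, and builds the characterizer from the states of the time-reversed process. The *error controlling* (EC) algorithm of Zhao, Jaeger and Thon (2009) is algebraic, and minimizes a robustness indicator $\kappa$ that bounds the amplification of counting errors. Thon and Jaeger (2015) placed both in a common framework with spectral learning. The standard guarantees for the latter are polynomial in inverse singular values (Hsu et al., 2012).

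Such guarantees do not separate two sources of error. An ill-conditioned model is hard to estimate by any method, so a large error need not be the fault of the learning equation. To isolate its share, one should divide by the Cramér–Rao bound. This leads to the question of this article: *how large is the loss that no optimization of $C$ and $Q$ can remove, and what does it depend on?*

The closest results concern other models or other estimators. For linear Gaussian systems without inputs, subspace identification with canonical-correlation weights loses nothing (Bauer, 2005). For HMMs, Tran et al. (2016) use the generalized method of moments, which is efficient relative to the chosen moments. Mattila et al. (2017) reach full efficiency for known emissions by adding a Newton step on the likelihood. For a fixed Gaussian latent-variable model with independent samples, Balanov et al. (2026) show that the excess variance of suitable moment estimators vanishes with the signal-to-noise ratio. We know of no earlier bound on the loss of the learning equation that is uniform in the conditioning, and of no determination of its growth with the dimension.

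We work with processes whose dependence has strength $A$ and is forgotten at rate $\theta$, in the sense of (2) below. For $A\le1$ and $m\ge16$, our main results (Propositions 4 and 6) give

$$
1+\frac{A^2(m-15)}{1000}\;\le\;\sup_{\text{processes}}\ \inf_{(C,Q)}\ \sup_{\text{targets}}\ \frac{\text{asymptotic variance}}{\text{Cramér–Rao bound}}\;\le\;1+c(\theta)A^2m .
$$

The upper bound is achieved by a known pair, the canonical-correlation weighting. Its proof rests on the fact that $\mathcal O(m)$ symbols carry a fixed fraction of the information about the state in every direction, however poorly observable that direction is. The lower bound holds even if the pair is tuned to the true process and to the quantity being estimated. It comes from a rank constraint that every learning equation obeys.

Section 2 fixes the setting. Section 3 proves the upper bound. Section 4 proves the lower bound and shows that the EC choice has no comparable guarantee. Section 5 discusses the scope of the results.

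## 2 The Basics of OOM Estimation

**OOMs.** Let $O$ be a finite alphabet. Words are written $u,x,z$, and $|x|$ is the length of $x$. Throughout, $(X_t)_{t\in\mathbb Z}$ is a stationary process with a minimal $m$-dimensional OOM:

$$
P(x)=\mathbf 1^{\mathsf T}\tau_xw_0,\qquad \tau_x=\tau_{x_n}\cdots\tau_{x_1}\quad(x=x_1\dots x_n). \tag{1}
$$

The matrix $\mu=\sum_a\tau_a$ satisfies $\mathbf 1^{\mathsf T}\mu=\mathbf 1^{\mathsf T}$ and $\mu w_0=w_0$. Minimality means that each of the families $\{\tau_uw_0\}$ and $\{\tau_z^{\mathsf T}\mathbf 1\}$ spans $\mathbb R^m$. We write $\mathcal F_t$ for the $\sigma$-field generated by the symbols up to time $t$.

**Forgetting.** Let $A>0$ and $0<\theta<1$. The process is *$(A,\theta)$-forgetting* if all words have positive probability and

$$
\left|\log\frac{P(uxz)\,P(x)}{P(ux)\,P(xz)}\right|\le A\,\theta^{|x|}\qquad\text{for all words }u,x,z. \tag{2}
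$$

The ratio equals $P(z\mid ux)/P(z\mid x)$, and $x$ may be empty. We assume (2) from now on. The notation $\lesssim$ hides constants that depend **only on $\theta$ and on an upper bound for $A$**.

For example, suppose the $\tau_a$ are nonzero and nonnegative, and the entries within any row differ by a factor of at most $e^A$. Then $\tau_a^{\mathsf T}$ maps positive vectors to within Hilbert distance $A$ of $\mathbf 1$, so it contracts that distance by $\theta=\tanh(A/2)$ (Birkhoff, 1957). The left side of (2) is at most the distance between $\tau_x^{\mathsf T}\tau_z^{\mathsf T}\mathbf 1$ and $\tau_x^{\mathsf T}\mathbf 1$, so (2) holds. This covers every HMM with a positive transition matrix, with constants independent of its emissions.

By (2), $P$ is the Gibbs measure of the Hölder potential $\log P(X_1\mid X_2X_3\dots)$. It is therefore mixing, covariances of Hölder functions decay exponentially with bounds in terms of their Hölder norms, and such functions obey the central limit theorem (Bowen, 1975, Chapter 1). We use these facts only qualitatively. With minimality, they give $\mu^n\to w_0\mathbf 1^{\mathsf T}$. They also make the long-run covariance

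$$
\langle f,g\rangle_*=\sum_{t\in\mathbb Z}\operatorname{Cov}(f,g^{(t)}),\qquad \|f\|_*^2=\langle f,f\rangle_*,
$$

continuous in Hölder norm. Here $g^{(t)}$ is $g$ shifted forward by $t$ steps.

**Forward and backward states.** Put $w(u)=\tau_uw_0/P(u)$ and $\beta(z)=\tau_z^{\mathsf T}\mathbf 1/P(z)$. Both families span $\mathbb R^m$, and $\beta(z)^{\mathsf T}w(u)=P(uz)/(P(u)P(z))$. By (2) they are bounded, and the limits

$$
\alpha_t=\lim_k w(X_{t-k+1}\dots X_t),\qquad \beta_t=\lim_k\beta(X_{t+1}\dots X_{t+k})
$$

are approached uniformly at rate $\theta^k$. Both sequences are martingales in $k$.

Let $\mathcal W$ and $\mathcal B$ be the closures of the two families. For $v\in\mathbb R^m$ and $w\in\mathcal W$, write $P_v(x)=\mathbf 1^{\mathsf T}\tau_xv$ and $w\cdot x=\tau_xw/P_w(x)\in\mathcal W$. Taking limits in (2) gives, for $w\in\mathcal W$ and $\beta\in\mathcal B$,

$$
|\log\beta^{\mathsf T}w|\le A,\qquad
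\left|\log\frac{\beta^{\mathsf T}(w\cdot x)}{\beta^{\mathsf T}w(x)}\right|\le A\theta^{|x|},\qquad
\left|\log\frac{\beta_0^{\mathsf T}w}{\beta(X_1\dots X_k)^{\mathsf T}w}\right|\le A\theta^k. \tag{3}
$$

The signed measure $P_v$ on futures has density $\beta_0^{\mathsf T}v$ with respect to $P$, and the law of the future given $\mathcal F_t$ is $P_{\alpha_t}$. For $x=X_1\dots X_k$ we have

$$
\alpha_k=\alpha_0\cdot x,\qquad \beta_0=\frac{\tau_x^{\mathsf T}\beta_k}{P(x)\,\beta_k^{\mathsf T}w(x)}. \tag{4}
$$

The matrices $\Sigma_\alpha=\mathbb E[\alpha_0\alpha_0^{\mathsf T}]$ and $\Sigma_\beta=\mathbb E[\beta_0\beta_0^{\mathsf T}]$ are positive definite by minimality. The number

$$
\sigma=\lambda_{\min}(\Sigma_\alpha\Sigma_\beta)^{1/2}\in(0,1]
$$

is the smallest nonzero canonical correlation between past and future.

**The learning equation.** Choose finite lists of indicative strings $u$ and characteristic strings $z$, of any lengths. Form $V=[P(uz)]_{z,u}$ and $W_a=[P(uaz)]_{z,u}$. Then $V=\Pi\Phi$ and $W_a=\Pi\tau_a\Phi$, where $\Pi$ has rows $\mathbf 1^{\mathsf T}\tau_z$ and $\Phi$ has columns $\tau_uw_0$.

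A *characterizer-indicator pair* (CIP) is any $(C,Q)$ for which $CVQ$ is an invertible $m\times m$ matrix. Using frequencies from a sample of length $n$, the estimate is

$$
\hat\tau_a=(C\hat W_aQ)(C\hat VQ)^{-1}. \tag{5}
$$

To evaluate (1) for a tuple that is not exactly normalized, we divide by the dominant eigenvalue of its sum and replace $\mathbf 1,w_0$ by the corresponding eigenvectors, scaled to have product one. This rule is smooth and invariant under similarity.

**Targets and the loss.** A *target* is a finite linear combination $\psi$ of word probabilities. Let $\mathrm{AV}(\psi)$ be the asymptotic variance of $\sqrt n(\hat\psi-\psi)$, where $\hat\psi$ is computed from (5). The directions that preserve normalization form the space

$$
\mathcal T=\Big\{\delta=(\delta_a)_{a\in O}:\ \mathbf 1^{\mathsf T}\sum_a\delta_a=0\Big\}.
$$

Let $I(\delta)$ be the Fisher information per symbol of the stationary family $\tau+t\delta$ at $t=0$. The Cramér–Rao bound and the *loss* of a CIP are

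$$
\mathrm{CR}(\psi)=\sup_{\delta\in\mathcal T,\ I(\delta)>0}\frac{d\psi(\delta)^2}{I(\delta)},\qquad
\mathcal L(C,Q)=\sup_{\psi:\ \mathrm{CR}(\psi)>0}\frac{\mathrm{AV}(\psi)}{\mathrm{CR}(\psi)}.
$$

Finitely many word probabilities determine the model smoothly, so allowing all smooth functionals would not change $\mathcal L$.

**A note on the benchmark.** Every $\delta\in\mathcal T$ corresponds to genuine processes, so negative probabilities do not inflate CR. To see this, consider the derivative of the update $w\mapsto w\cdot x$:

$$
J_x(w)v=\frac{\tau_xv-P_v(x)\,(w\cdot x)}{P_w(x)}.
$$

For $v\in\mathcal W$ this is a bounded multiple of $v\cdot x-w\cdot x$, which tends to zero uniformly as $|x|\to\infty$. As $\mathcal W$ spans $\mathbb R^m$, there is a $k$ such that all $J_x(w)$ with $|x|=k$ have norm at most $1/4$.

Take a small closed $r$-neighborhood of $\mathcal W$ in the hyperplane $\mathbf 1^{\mathsf T}w=1$. On it, words of length at most $k$ have positive probability, and the $k$-step updates land in the $r/2$-neighborhood. Nearby normalized tuples retain this positivity, map the $r$-neighborhood into itself in $k$ steps, and have their stationary vector in it. They therefore give every word positive probability.

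**The canonical pair.** Take both lists to be $O^k$, with $k$ so large that $V$ has rank $m$. Let $\Sigma_{\alpha,k}$ and $\Sigma_{\beta,k}$ be the second-moment matrices of $w(u)$ and $\beta(z)$ over words of length $k$. The *canonical pair* $(C_k,Q_k)$ has columns $\Sigma_{\beta,k}^{-1}\beta(z)$ and rows $w(u)^{\mathsf T}\Sigma_{\alpha,k}^{-1}$, respectively. It satisfies $C_k\Pi=\Phi Q_k=I_m$. Since $\Sigma_{\beta,k}w_0=\mathbf 1$, the columns of $C_k$ sum to one.

Up to invertible factors, $C_k$ is the reverse characterizer of Jaeger et al. (2005) and $Q_k$ is its mirror image; see also Thon and Jaeger (2015). Equivalently, $C_k=U^{\mathsf T}D^{-1/2}$ and $Q_k=D^{-1/2}U'$, where $D$ is the diagonal matrix of word probabilities and $U,U'$ hold the leading $m$ singular vectors of $D^{-1/2}VD^{-1/2}$.

Estimating the pair from the same counts does not change AV. Indeed, at the true probabilities every CIP returns the true value of $\psi$, and the gradient with respect to the frequencies is continuous in the CIP.

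## 3 The Loss of the Canonical Pair

The proof has three steps. We express the excess variance as a distance, bound the time over which information about the state is released, and use that time to estimate the distance.

### 3.1 Error Analysis of the Learning Equation

Multiplying $C$ on the left or $Q$ on the right by an invertible matrix changes (5) at most by a similarity. We may therefore assume $C\Pi=\Phi Q=I_m$.

Write $\hat\psi=\Psi(\hat P)$, where $\Psi$ is a smooth function of finitely many frequencies. A variation $\dot P$ of these produces

$$
\dot\tau_a=C\dot W_aQ-\tau_aC\dot VQ,\qquad d\Psi(\dot P)=d\psi(\dot\tau). \tag{6}
$$

Let $c_t$ be the sum of the columns of $C$ whose strings occur starting at time $t+1$. Let $q_t^{\mathsf T}$ be the sum of the rows of $Q$ whose strings occur ending at time $t$. By (6), $\hat\psi-\psi$ is, to first order, the time average of

$$
g=d\psi(\Delta),\qquad \Delta_a=\big(1_{\{X_1=a\}}c_1-\tau_ac_0\big)q_0^{\mathsf T}. \tag{7}
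$$

We compare $g$ with the *scores*

$$
S_\delta=\frac{\beta_1^{\mathsf T}\delta_{X_1}\alpha_0}{\beta_1^{\mathsf T}\tau_{X_1}\alpha_0}.
$$

**Proposition 1** *For $\delta\in\mathcal T$ we have $I(\delta)=\|S_\delta\|_*^2$. For every CIP and every target,*

$$
\mathrm{AV}(\psi)=\|g\|_*^2=\mathrm{CR}(\psi)+\min_{\delta\in\mathcal T}\|g-S_\delta\|_*^2. \tag{8}
$$

*Moreover, $\mathrm{CR}(\psi)$ is at most the asymptotic variance of plain counting, which substitutes frequencies directly into $\psi$.*

*Proof:* The delta method gives $\mathrm{AV}(\psi)=\|g\|_*^2$.

Differentiate $\log P(X_1\dots X_n)$ along $\delta$ using (1). The result is a bounded term from $w_0$, plus the terms $S_\delta^{(0)},\dots,S_\delta^{(n-1)}$ with their states computed from $X_1\dots X_n$ only. The states converge exponentially and the denominators are bounded away from zero. So the result differs from $\sum_{t=0}^{n-1}S_\delta^{(t)}$ by an amount bounded in $n$.

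This proves the formula for $I(\delta)$. It also shows that for any function $f$ of finitely many symbols, the derivative of $\mathbb Ef$ along $\delta$ is $\langle f,S_\delta\rangle_*$.

The learning equation is exact on the family $\tau+t\delta$, so $d\psi(\delta)=\langle g,S_\delta\rangle_*$. Hence $\mathrm{CR}(\psi)$ is the squared length of the projection of $g$ onto the scores, which is (8). The same argument applies to plain counting. $\square$

### 3.2 Bounding the Memory Length

For $w\in\mathcal W$ define

$$
\|v\|_w^2=\mathbb E\frac{(\beta_0^{\mathsf T}v)^2}{\beta_0^{\mathsf T}w}=\lim_{k\to\infty}\sum_{|x|=k}\frac{P_v(x)^2}{P_w(x)},\qquad
F^k_w(v)=\|v\|_w^2-\sum_{|x|=k}\frac{P_v(x)^2}{P_w(x)}.
$$

Thus $F_w^k(v)$ is the mean square error, under $P_w$, of predicting $dP_v/dP_w$ from the first $k$ symbols. It measures the information about the direction $v$ that has not yet appeared, and it decreases with $k$. By (3), all the norms $\|\cdot\|_w$ are uniformly equivalent to $\|v\|:=(v^{\mathsf T}\Sigma_\beta v)^{1/2}$.

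Define the *memory length* $N$ as the least $k\ge1$ such that $F^k_w\le\frac14F^0_w$ for all $w\in\mathcal W$. Condition (2) makes the remaining information small in absolute terms. The definition of $N$ asks for more: the remainder must be small relative to the total in each direction, even where that total is tiny.

**Proposition 2** *We have $F^k_w\le4^{-\lfloor k/N\rfloor}F^0_w$ and*

$$
N\lesssim\min\{m,\ 1+\log(1/\sigma)\}.
$$

*Proof:* Splitting long words after $k$ symbols gives $\|v\|_w^2=\sum_{|x|=k}\|\tau_xv\|_{w\cdot x}^2/P_w(x)$. For the norm $\|\cdot\|_w$, the vector $w$ has length one and its inner product with $v$ is $\mathbf 1^{\mathsf T}v$. Pythagoras' theorem therefore yields

$$
F^k_w(v)=\sum_{|x|=k}\frac{\|\tau_xv-P_v(x)(w\cdot x)\|_{w\cdot x}^2}{P_w(x)}=\sum_{|x|=k}P_w(x)\,\|J_x(w)v\|_{w\cdot x}^2. \tag{9}
$$

Adding a multiple of $w$ to $v$ does not change (9). It thus suffices to consider these forms on $\mathbf 1^\perp$, and the case $m=1$ is trivial. For a family $G=(G_w)$ of quadratic forms on $\mathbf 1^\perp$, put

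$$
(\mathcal EG)_w(v)=\sum_aP_w(a)\,G_{w\cdot a}(J_a(w)v).
$$

The operator $\mathcal E$ is linear and order preserving. By (9) and the chain rule, $F^k=\mathcal E^kF^0$. This gives the first assertion once $N$ is known to be finite.

*The bound in terms of $\sigma$.* Define a seminorm on $\mathbb R^m$ by

$$
D_k(v)^2=\sum_{|x|=k}\frac{\|\tau_xv-P_v(x)w(x)\|^2}{P(x)}.
$$

By (3), $\|w\cdot x-w(x)\|\lesssim\theta^k$ for $|x|=k$. Also $\sum_{|x|=k}P_v(x)^2/P(x)\le\|v\|^2$. Comparison with (9) gives

$$
F_w^k(v)\lesssim D_k(v)^2+\theta^{2k}\|v\|^2,\qquad D_k(v)^2\lesssim F_w^k(v)+\theta^{2k}\|v\|^2. \tag{10}
$$

The same estimates give $D_k(w)\lesssim\theta^k$ for $w\in\mathcal W$. Since $v=\mathbb E[\alpha_0\,(\alpha_0^{\mathsf T}\Sigma_\alpha^{-1}v)]$, it follows that

$$
D_k(v)\lesssim\theta^k(v^{\mathsf T}\Sigma_\alpha^{-1}v)^{1/2}\le\theta^k\|v\|/\sigma.
$$

Hence $F^k\lesssim\theta^{2k}\sigma^{-2}F^0$, and $N\lesssim1+\log(1/\sigma)$.

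*The bound in terms of $m$.* The series $H=\sum_{k\ge0}\theta^{-k}F^k$ converges and satisfies $\mathcal EH\le\theta H$. By (10) and $H\ge F^0$, we have $H_w\lesssim H_{w'}$ for all $w,w'\in\mathcal W$.

Let $h_1(w)\le\dots\le h_{m-1}(w)$ be the eigenvalues of $H_w$ relative to $F_w^0$. By the min-max principle, each $h_i(w)$ varies by only a bounded factor as $w$ varies. Consequently the set

$$
\mathcal J=\{j\in\mathbb Z:\ \theta^jh_i(w)\in[1,1/\theta)\text{ for some }i\text{ and }w\}
$$

has $|\mathcal J|\lesssim m$ elements.

Consider the parallel sums (Anderson and Duffin, 1969)

$$
G^j_w(v)=\min_{v'+v''=v}\big\{F^0_w(v')+\theta^jH_w(v'')\big\},\qquad v',v''\in\mathbf 1^\perp.
$$

Applying $J_a(w)$ to a decomposition of $v$, and using $\mathcal EF^0\le F^0$ and $\mathcal EH\le\theta H$, shows that $\mathcal EG^j\le G^{j+1}$.

For fixed $w$, all the $G^j_w$ are diagonal in one basis. Their eigenvalues relative to $F^0_w$ are $s/(1+s)$ with $s=\theta^jh_i(w)$. In particular $G^{j+1}\le G^j\le F^0$. For $s\in[1,1/\theta)$,

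$$
\frac{s}{1+s}-\frac{\theta s}{1+\theta s}\ge\frac{1-\theta}{4}.
$$

For each $i$ and $w$, some $j\in\mathcal J$ puts $s$ in this interval. The sum $G=\sum_{j\in\mathcal J}G^j$ therefore satisfies

$$
G-\mathcal EG\ge\tfrac{1-\theta}4F^0,\qquad G\le|\mathcal J|\,F^0.
$$

Apply $\mathcal E^0,\dots,\mathcal E^k$ to the first inequality and add. Since the $F^k$ decrease, we get $\frac{1-\theta}4(k+1)F^k\le|\mathcal J|F^0$. Thus $N\lesssim m$. $\square$

### 3.3 The Upper Bound

For any tuple $\delta$, we introduce two relatives of the score with the same numerator:

$$
Y_\delta=\frac{\beta_1^{\mathsf T}\delta_{X_1}\alpha_0}{\beta_1^{\mathsf T}\tau_{X_1}w_0}=S_\delta\cdot\beta_0^{\mathsf T}\alpha_0,\qquad
Z_\delta=\frac{\beta_1^{\mathsf T}\delta_{X_1}\alpha_0}{P(X_1)}=Y_\delta\cdot\beta_1^{\mathsf T}w(X_1). \tag{11}
$$

Both multipliers lie in $[e^{-A},e^A]$.

Let $\langle\cdot,\cdot\rangle_\otimes$ and $\|\cdot\|_\otimes$ refer to $L^2$ of the product of the laws of $(X_t)_{t\le0}$ and $(X_t)_{t\ge1}$. By (3), this norm is uniformly equivalent to the norm $\|\cdot\|_2$ of $L^2(P)$. Let

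$$
\mathcal N=\{\beta_0^{\mathsf T}M\alpha_0:\ M\in\mathbb R^{m\times m}\}.
$$

By (4), each element of $\mathcal N$ is a $Y_\delta$, with $\delta_a=\tau_aM$. Orthogonality to $\mathcal N$ will always refer to $\langle\cdot,\cdot\rangle_\otimes$. If $r$ is a vector function of the future, then $\alpha_0^{\mathsf T}r\perp\mathcal N$ exactly when $\mathbb E[r\beta_0^{\mathsf T}]=0$.

**Proposition 3** *The following estimates hold.*

(a) *If $\delta\in\mathcal T$, then $\|S_\delta\|_*^2\lesssim N\|Y_\delta\|_\otimes^2$.*

(b) *If $f=Y_\delta+Z_{\delta'}\perp\mathcal N$, then*
$$
\|f\|_*^2\lesssim\|f\|_\otimes^2+A\big(\|Y_\delta\|_\otimes+\|Z_{\delta'}\|_\otimes\big)\|f\|_\otimes.
$$

(c) *If $Y_\delta\perp\mathcal N$, then $\delta\in\mathcal T$ and $\|Y_\delta-S_\delta\|_*^2\lesssim A^2N\|Y_\delta\|_\otimes^2$.*

*Proof:* If $\mathbb E[f\mid\mathcal F_0]=0$, then $f^{(s)}$ is uncorrelated with every $\mathcal F_s$-measurable function. Hence

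$$
\|f\|_*^2\le\|f\|_2^2+2\|f\|_2\sum_{s\ge1}\big\|f-\mathbb E[f\mid\mathcal F_s]\big\|_2. \tag{12}
$$

(a) We have $S_\delta=\beta_1^{\mathsf T}v/\beta_1^{\mathsf T}\alpha_1$ with the $\mathcal F_1$-measurable vector $v=\delta_{X_1}\alpha_0/P_{\alpha_0}(X_1)$. So, given $\mathcal F_1$, the score is the density $dP_v/dP_{\alpha_1}$. This gives $\mathbb E[S_\delta\mid\mathcal F_0]=\mathbf 1^{\mathsf T}\sum_a\delta_a\alpha_0=0$. By Proposition 2 it also gives

$$
\big\|S_\delta-\mathbb E[S_\delta\mid\mathcal F_s]\big\|_2^2=\mathbb E\,F^{s-1}_{\alpha_1}(v)\le4^{-\lfloor(s-1)/N\rfloor}\|S_\delta\|_2^2. \tag{13}
$$

Now apply (12) and (11).

(b) Write $f=\alpha_0^{\mathsf T}r$, where $\mathbb E[r\beta_0^{\mathsf T}]=0$. Then $\mathbb E[f\mid\mathcal F_0]=\alpha_0^{\mathsf T}\mathbb E[r\beta_0^{\mathsf T}]\alpha_0=0$.

Fix $s\ge1$ and let $f'$ be either summand of $f$. By (4),

$$
f'=\frac{\beta_s^{\mathsf T}v}{\beta_s^{\mathsf T}w(x)}
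$$

with $v$ measurable for $\mathcal F_s$. Here $x=X_1\dots X_s$ for $Y_\delta$, and $x=X_2\dots X_s$ for $Z_{\delta'}$.

Put $\tilde f=\beta_s^{\mathsf T}v/\beta_s^{\mathsf T}\alpha_s$. By (3), $|f'-\tilde f|\lesssim A\theta^{s-1}|f'|$. The denominator of $\tilde f$ cancels the conditional density of the future, so

$$
\mathbb E[\tilde f f^{(s)}\mid\mathcal F_s]=\alpha_s^{\mathsf T}\,\mathbb E[r\beta_0^{\mathsf T}]\,v=0.
$$

Thus $|\mathbb E[f'f^{(s)}]|\lesssim A\theta^{s-1}\|f'\|_2\|f\|_2$. Summing over $s$ proves (b).

(c) Write $Y_\delta=\alpha_0^{\mathsf T}r$. As $\beta_0^{\mathsf T}w_0=1$, we have $\sum_a\delta_a^{\mathsf T}\mathbf 1=\mathbb Er=\mathbb E[r\beta_0^{\mathsf T}]w_0=0$. So $\delta\in\mathcal T$.

Put $R=\beta_0^{\mathsf T}\alpha_0-1$ and $f=Y_\delta-S_\delta=S_\delta R$. By the proofs of (a) and (b), $\mathbb E[f\mid\mathcal F_0]=0$. By (3), $|R|\lesssim A$ and $|R-\mathbb E[R\mid\mathcal F_s]|\lesssim A\theta^s$. Approximating $f$ by $\mathbb E[S_\delta\mid\mathcal F_s]\,\mathbb E[R\mid\mathcal F_s]$ and using (13) gives

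$$
\big\|f-\mathbb E[f\mid\mathcal F_s]\big\|_2\lesssim A\big(2^{-\lfloor(s-1)/N\rfloor}+\theta^s\big)\|S_\delta\|_2.
$$

Since $\|f\|_2\lesssim A\|S_\delta\|_2$, the claim follows from (12). $\square$

We can now prove the first main result. The projection used in the proof is modeled on gauge fixing for tangent vectors of matrix product states (Vanderstraeten et al., 2019). There it makes different sites exactly orthogonal. Here it does so only approximately, and Proposition 3 controls the error.

**Proposition 4** *For every $(A,\theta)$-forgetting process of dimension $m$,*

$$
\lim_{k\to\infty}\mathcal L(C_k,Q_k)\le1+c\,A^2\min\{m,\ 1+\log(1/\sigma)\},
$$

*where $c$ depends only on $\theta$ and on an upper bound for $A$.*

*Proof:* By (11),

$$
\langle Z_\lambda,Y_\delta\rangle_\otimes=\sum_a\frac{\operatorname{tr}(\lambda_a^{\mathsf T}\Sigma_\beta\delta_a\Sigma_\alpha)}{P(a)}.
$$

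This is an inner product on tuples. Given a target $\psi$, choose $\lambda\in\mathcal T$ such that $d\psi(\delta)=\langle Z_\lambda,Y_\delta\rangle_\otimes$ on $\mathcal T$. Write $B=\mathrm{CR}(\psi)$ and $p=\|Y_\lambda\|_\otimes$. Since $d\psi(\lambda)\gtrsim p^2$, Proposition 3(a) gives

$$
p^2\lesssim NB. \tag{14}
$$

For the canonical pair, $\mathbf 1^{\mathsf T}c_t=1$, so the tuple $\Delta$ in (7) lies in $\mathcal T$. As $k\to\infty$, we have $c_t\to\Sigma_\beta^{-1}\beta_t$ and $q_0\to\Sigma_\alpha^{-1}\alpha_0$. The convergence is uniform with bounded Hölder norms, so it holds in Hölder norm for a smaller exponent. The functions (7) therefore converge in $\|\cdot\|_*$ to

$$
g=Z_\lambda-\sum_a\frac{\alpha_0^{\mathsf T}\lambda_a^{\mathsf T}\Sigma_\beta\tau_a\Sigma_\beta^{-1}\beta_0}{P(a)}.
$$

They are linear in $\lambda$, so by (14) the convergence is uniform over targets with $B=1$. In view of (8), it remains to bound

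$$
e=\min_{\delta\in\mathcal T}\|g-S_\delta\|_*.
$$

Because $P_v$ has density $\beta_0^{\mathsf T}v$, we have $\mathbb E[1_{\{X_1=a\}}\beta_1\beta_0^{\mathsf T}]=\Sigma_\beta\tau_a$. This shows that $g\perp\mathcal N$. Hence $g=\mathcal RZ_\lambda$, where $\mathcal R$ is the orthogonal projection onto $\mathcal N^\perp$.

Choose $\delta$ with $Y_\delta=\mathcal RY_\lambda$. Put $b=\|Y_\delta\|_\otimes$ and $t=A\sqrt N$. By (11), $\|Z_\lambda-Y_\lambda\|_\otimes\lesssim Ap$. The function $g-Y_\delta=\mathcal R(Z_\lambda-Y_\lambda)$ thus has $\otimes$-norm $\lesssim Ap$, and it is the sum of a $Z$ and a $Y$ of norms $\lesssim p$. Proposition 3(b,c) and (14) give $\delta\in\mathcal T$ and

$$
\|g-Y_\delta\|_*\lesssim Ap\lesssim t\sqrt B,\qquad \|Y_\delta\|_*\lesssim b,\qquad \|Y_\delta-S_\delta\|_*\lesssim tb. \tag{15}
$$

Comparing $g$ with the two scores $S_\delta$ and $0$, we obtain

$$
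e\lesssim t\sqrt B+\min\{1,t\}\,b.
$$

By (15), $\|S_\delta\|_*\lesssim(1+t)b$, and so $|d\psi(\delta)|\lesssim\sqrt B\,(1+t)b$. Therefore

$$
b^2=\langle Y_\lambda,Y_\delta\rangle_\otimes=d\psi(\delta)-\langle Z_\lambda-Y_\lambda,Y_\delta\rangle_\otimes\lesssim\sqrt B\,(1+t)b+Apb.
$$

This gives $b\lesssim(1+t)\sqrt B$. Since $\min\{1,t\}(1+t)\le2t$, we conclude that $e^2\lesssim t^2B=A^2NB$. Proposition 2 completes the proof. $\square$

Proposition 4 also relates the loss to the robustness indicator $\kappa=\|C\|_F\|Q(CVQ)^{-1}\|_F$, evaluated at the true probabilities. Let $s_m$ denote the $m$-th singular value. Every CIP on $O^k$ satisfies

$$
1/\kappa\le s_m(V)\le s_m(D^{-1/2}VD^{-1/2})\le\sigma.
$$

So the limiting loss of the canonical pair is at most $1+cA^2(1+\log\kappa)$. Conditioning enters the relative efficiency at most logarithmically.

## 4 Worst-Case Processes

We now show that Proposition 4 has the right order. We then examine the indicator used by the EC algorithm.

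### 4.1 A Rank Constraint on Every Learning Equation

Given families $\xi=(\xi_a)$ and $\zeta=(\zeta_a)$ of vectors in $\mathbb R^m$, consider the variation that replaces two adjacent operators at a time:

$$
\dot P(x_1\dots x_n)=\sum_{i=1}^{n-1}\mathbf 1^{\mathsf T}\tau_{x_{i+2}\dots x_n}\,\xi_{x_{i+1}}\zeta_{x_i}^{\mathsf T}\,\tau_{x_1\dots x_{i-1}}w_0. \tag{16}
$$

**Proposition 5** *For every CIP and every target, the bilinear form $(\zeta,\xi)\mapsto d\Psi(\dot P)$ has rank at most $2m$.*

*Proof:* Sort the terms of (16) according to whether the replaced pair lies inside the indicative string, inside the characteristic string, or across a boundary. This gives

$$
\dot V=\Pi\dot\Phi+\dot\Pi\Phi+sp^{\mathsf T},\qquad
\dot W_a=\Pi\tau_a\dot\Phi+\dot\Pi\tau_a\Phi+\Pi\xi_ap^{\mathsf T}+s\zeta_a^{\mathsf T}\Phi.
$$

Here $\dot\Phi$ and $\dot\Pi$ collect the interior terms. The vector $p$ has entry $\zeta_b^{\mathsf T}\tau_uw_0$ at the string $ub$, and $s$ has entry $\mathbf 1^{\mathsf T}\tau_z\xi_b$ at the string $bz$. Both vanish at the empty string.

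Put $r=Q^{\mathsf T}p$ and $l=Cs$. These lie in $\mathbb R^m$ and are linear in $\zeta$ and $\xi$, respectively. By (6),

$$
\dot\tau_a=\big(C\dot\Pi\,\tau_a-\tau_a\,C\dot\Pi\big)+(\xi_a-\tau_al)r^{\mathsf T}+l\zeta_a^{\mathsf T}.
$$

The first term is an infinitesimal similarity and does not affect $\psi$. Writing $d\psi(\dot\tau)=\sum_a\operatorname{tr}(\Lambda_a\dot\tau_a)$, we get

$$
d\Psi(\dot P)=r^{\mathsf T}\Big(\sum_a\Lambda_a(\xi_a-\tau_al)\Big)+\Big(\sum_a\zeta_a^{\mathsf T}\Lambda_a\Big)l.
$$

Each summand has rank at most $m$. $\square$

### 4.2 The Matching Lower Bound

We construct a process on which efficiency would require rank close to $3m$.

**Proposition 6** *Let $0<A\le1$, $0<\theta<1$ and $m\ge16$. There are an $(A,\theta)$-forgetting process of dimension $m$ on seven symbols and a target $\psi$ such that every CIP, with any lists of strings, satisfies*

$$
\mathrm{AV}(\psi)\ge2\Big(1+\frac{A^2(m-15)}{1000}\Big),
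$$

*whereas plain counting has asymptotic variance at most $2$. In particular, $\mathcal L(C,Q)\ge1+A^2(m-15)/1000$. The process can be taken to be a transition-emission HMM with $m$ states and strictly positive parameters.*

*Proof:* *Step 1: the process.* Put $L=m-4$, $\gamma=A/8$ and $\varepsilon=A\theta^L/40$. The alphabet consists of a separator $\#$ and the set $\Gamma=\{1,2,3\}\times\{\pm1\}$. A symbol $a\in\Gamma$ has a color $\bar a$ and a sign $s_a$. For a word $y$ over $\Gamma$, let $\chi(y)$ be the product of its signs.

Let $\Theta=\gamma I_3+\frac{1-\gamma}3\mathbf 1\mathbf 1^{\mathsf T}$, and let $T$ be the stochastic matrix with entries proportional to $1/\Theta(i,j)$. It is symmetric and invertible, and

$$
|\log3T(i,j)|\le\log\frac{1+2\gamma}{1-\gamma}\le\frac A2.
$$

For $y\in\Gamma^n$ with $n\ge1$, define

$$
f_0(y)=\frac{4^{-n}}6\prod_{i<n}T(\bar y_i,\bar y_{i+1}),\qquad
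\nu_n(y)=\frac{2^{-n}}3\prod_{i<n}\Theta(\bar y_i,\bar y_{i+1}),
$$

and let $f_0$ give the empty word mass $1/2$. Then $f_0$ is a law on $\Gamma^*$ under which length $n$ has probability $2^{-n-1}$, and $\nu_n$ is a law on $\Gamma^n$. The product $f_0(y)\nu_n(y)=d_n^2$ depends only on $n$, and $(d_n)$ is a geometric sequence.

Choose $0<\eta\le\varepsilon\min_{|y|=L}f_0(y)$ and put

$$
f(y)=f_0(y)+\eta\,\chi(y)\,1_{\{|y|=L\}}.
$$

The process is the stationary sequence of independent blocks with law $f$, separated by $\#$. Its word probabilities are

$$
P(x)=\frac12\sum_{u,z\in\Gamma^*}\ \prod_{y\text{ a piece of }uxz}f(y), \tag{17}
$$

where the pieces, possibly empty, are obtained by cutting at the separators.

*Step 2: forgetting.* With $f_0$ in place of $f$, the process is a first-order Markov chain. For it, the left side of (2) is at most $A/2$ when $x$ is empty and is zero otherwise.

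Passing to $f$ multiplies (17) by one factor for each piece of the word. Each factor lies in $[1-\varepsilon,1+\varepsilon]$, and equals one if the piece is longer than $L$.

If the middle word $x$ in (2) contains $\#$, the ratio there is one. Otherwise all factors cancel except the four belonging to the pieces that contain $x$. These change the logarithm by at most $8\varepsilon=A\theta^L/5$, and not at all if $|x|>L$. Hence (2) holds.

*Step 3: the dimension.* Use the space $\mathbb R^3\oplus\mathbb R^{L+1}$, with bases $b_1,b_2,b_3$ and $e_0,\dots,e_L$. Set

$$
\iota=\tfrac13\textstyle\sum_ib_i+\eta e_0,\qquad \omega=\tfrac12\sum_ib_i+e_L,\qquad \tau_\#=\iota\omega^{\mathsf T},
$$

$$
\tau_a=\tfrac14Tb_{\bar a}b_{\bar a}^{\mathsf T}+s_a\textstyle\sum_{j<L}e_{j+1}e_j^{\mathsf T}\qquad(a\in\Gamma).
$$

Then $f(y)=\omega^{\mathsf T}\tau_y\iota$. By (17), this is an OOM of the process, with $w_0=\frac12\sum_{u\in\Gamma^*}\tau_u\iota$ and with the row $\sum_{z\in\Gamma^*}\omega^{\mathsf T}\tau_z$ playing the role of $\mathbf 1^{\mathsf T}$. A change of basis brings it to the form (1).

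The vectors $\tau_y\iota=2\tau_{\#y}w_0$ with $|y|=L+1$ span $\mathbb R^3$, since $T$ is invertible. Those with $|y|=j\le L$ then supply $e_j$. Likewise, the rows $\omega^{\mathsf T}\tau_y$, which belong to the words $y\#$, span the dual space. So the model is minimal, of dimension $L+4=m$.

*Step 4: the target.* Let $\varphi(y)=d_L\chi(y)/f_0(y)$ for $|y|=L$, and $\varphi(y)=0$ otherwise. Put

$$
\psi=2\sum_y\varphi(y)P(\#y\#)=\sum_y\varphi(y)f(y).
$$

We have $\sum_y\varphi^2f=1$. The cycle length $|y|+1$ has mean $2$ and second moment $6$. By the renewal-reward central limit theorem, plain counting has asymptotic variance

$$
\tfrac12\,\mathbb E_f\big(2\varphi(y)-\psi\,(|y|+1)\big)^2=2-(2L-1)\psi^2\le2.
$$

*Step 5: test perturbations.* Given finitely many functions $H_n$ of $n\ge2$ colors, perturb $f$ in the direction

$$
h(y)=d_n\chi(y)H_n(\bar y_1,\dots,\bar y_n),\qquad n=|y|.
$$

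Let $\dot P_h$ be the resulting derivative of (17). The true derivative of the target is $\sum\varphi h=\mathbb E_{\nu_L}H_L$.

The perturbation leaves the law of the separator positions unchanged, and the blocks are independent given those positions. The Fisher information in a window is thus at most the expected total information of the blocks that meet it. Per symbol, this tends to $\frac12\sum h^2/f$.

Averaging over the signs gives $\sum h^2/f\le(1-\varepsilon^2)^{-1}\sum h^2/f_0$. The Cramér–Rao inequality, applied to time averages of (7), now yields

$$
\mathrm{AV}(\psi)\ge2(1-\varepsilon^2)\,\frac{d\Psi(\dot P_h)^2}{\sum_n\mathbb E_{\nu_n}H_n^2}. \tag{18}
$$

Let $\mathcal I=\{0,\dots,L-2\}\times\{1,2,3\}$. For $(i,c),(j,c')\in\mathcal I$, let $h_{ic,jc'}$ be the perturbation supported on length $n=i+j+2$ with

$$
H_n=1_{\{\bar y_{i+1}=c,\ \bar y_{i+2}=c'\}}.
$$

Its $\dot P_h$ is $d_{i+j+2}/\eta$ times the variation (16) with

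$$
\zeta_a=s_a1_{\{\bar a=c\}}\,e_i,\qquad \xi_a=s_a1_{\{\bar a=c'\}}\,e_{L-j},\qquad \zeta_\#=\xi_\#=0.
$$

To check this, note that $e_i^{\mathsf T}\tau_y\iota=\eta\chi(y)1_{\{|y|=i\}}$ and $\omega^{\mathsf T}\tau_ye_{L-j}=\chi(y)1_{\{|y|=j\}}$. So replacing one pair inside a block produces exactly $h_{ic,jc'}$. In the derivative of (17), replacements that touch $u$ or $z$ cancel on summing over a sign, and the remaining ones give (16).

Because $d_n$ is geometric, $d_{i+j+2}$ is a row factor times a column factor. By Proposition 5, the $\mathcal I\times\mathcal I$ matrix $R=[d\Psi(\dot P_{h_{ic,jc'}})]$ has rank at most $2m=2L+8$.

The matrix of true derivatives is

$$
R^*_{ic,jc'}=\tfrac13\Theta(c,c')\,1_{\{i+j+2=L\}}.
$$

All its $3L-3$ singular values are at least $\gamma/3$. By the Eckart–Young theorem, $E=R-R^*$ satisfies

$$
\|E\|_F^2\ge(L-11)\frac{\gamma^2}9=\frac{A^2(m-15)}{576}. \tag{19}
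$$

On the other hand, the estimator responds exactly to constants $H_n$ for $2\le n\le2L-2$. Write $n=i+j+2$ and sum over $c$ and $c'$. The inserted matrix becomes a multiple of

$$
s_as_b\,e_{L-j}e_i^{\mathsf T}=\delta_b\tau_a,\qquad\text{where }\delta_b=s_b\,e_{L-j}e_{i+1}^{\mathsf T}\text{ and }s_\#=0.
$$

Since $\sum_b\delta_b=0$ and $\delta_bw_0=0$, the variation is the derivative along the OOM family $\tau+t\delta$. On that family the learning equation is exact. The case $n=L$ also shows that $\mathrm{CR}(\psi)>0$.

*Step 6: the errors add up.* Define

$$
U_n=\sum_{i+j+2=n}E_{i\bar y_{i+1},\,j\bar y_{i+2}},\qquad H_n=1_{\{n=L\}}+U_n-\mathbb E_{\nu_n}U_n.
$$

The true derivative in this direction is $1$. The error of the response is linear in $h$, equals $E_{ic,jc'}$ on $h_{ic,jc'}$, and vanishes on constants. Hence

$$
d\Psi(\dot P_h)=1+\|E\|_F^2.
$$

Under $\nu_n$ the colors form a stationary Markov chain with matrix $\Theta$, which acts as multiplication by $\gamma$ on centered functions. Two summands of $U_n$ at distance $d\ge1$ therefore have correlation at most $\gamma^{d-1}$. So $\operatorname{Var}U_n$ is at most $1+2/(1-\gamma)<4$ times the sum of the variances of its summands. Each pair of colors has probability below $1/4$. Consequently

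$$
\sum_n\mathbb E_{\nu_n}H_n^2\le1+\|E\|_F^2.
$$

Inserting this into (18), and using (19) and $\varepsilon^2\le A^2/1600$, gives

$$
\mathrm{AV}(\psi)\ge2(1-\varepsilon^2)\big(1+\|E\|_F^2\big)\ge2\Big(1+\frac{A^2(m-15)}{1000}\Big).
$$

*Step 7: a positive realization.* Rescale the $e_j$ so that the entry into the chain, its $L$ steps and its exit all have weight $\eta^{1/(L+2)}$. As $\eta\to0$, the tuple tends to the direct sum of its three-dimensional part and zero.

Write $T=T'T''$ with positive doubly stochastic factors, taking $T''$ close to the identity. Conjugation by $T'$ makes the three-dimensional part strictly positive. Splitting one state into $L+2$ copies then gives a strictly positive tuple similar to the whole limit. For small $\eta$, our tuple is therefore similar to a strictly positive one. A diagonal similarity normalizes it to an $m$-state HMM. $\square$

The same example shows that the logarithm in Proposition 4 has the right order for fixed $A$ and $\theta$. Take the largest permitted $\eta$, which is $e^{-\mathcal O(m)}$. Step 3 then expresses each basis vector through the vectors $\tau_uw_0$, and through the rows $\mathbf 1^{\mathsf T}\tau_z$, with coefficients of total size $e^{\mathcal O(m)}$. The Cauchy–Schwarz inequality gives $v^{\mathsf T}\Sigma_\alpha v\ge(v^{\mathsf T}\tau_uw_0)^2$ and $v^{\mathsf T}\Sigma_\beta v\ge P_v(z)^2$. Hence $\log(1/\sigma)=\mathcal O(m)$.

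### 4.3 The Loss of the Error Controlling Choice

Every iteration of the EC algorithm ends by taking $Q$ to be the pseudo-inverse of $CV$, which minimizes $\kappa$ for the given $C$. This step alone rules out a bound like Proposition 4.

**Proposition 7** *For all $A,\theta$ and $0<\varepsilon<1$, there is a two-dimensional $(A,\theta)$-forgetting process on four symbols with the following property. For every $k\ge1$, every CIP on $O^k$ with column sums of $C$ equal to one and $Q=(CV)^\dagger$ has*

$$
\mathcal L(C,Q)\ge\frac{e^{-8A}}{4\varepsilon}.
$$

*Proof:* On the alphabet $\{1,2\}\times\{\pm1\}$, set

$$
p_{1,\pm}=\frac{1-\varepsilon}2,\quad p_{2,\pm}=\frac\varepsilon2,\quad
r_{1,\pm}=\pm\sqrt{\frac\varepsilon{1-\varepsilon}},\quad r_{2,\pm}=\pm\sqrt{\frac{1-\varepsilon}\varepsilon}.
$$

The Markov chain $P(b\mid a)=p_b(1+\eta r_ar_b)$ has stationary law $p$ and dimension two. It satisfies (2) for small $\eta>0$.

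Let $\varphi$ depend only on the first coordinate, with mean zero and variance one. Its conditional mean and variance given the past are also zero and one. For the target $\psi=\mathbb E[r_{X_0}\varphi(X_1)]$, plain counting therefore has asymptotic variance one.

Since $\mathbf 1^{\mathsf T}\sum_a\varphi(a)\tau_a=0$, formula (7) reduces to

$$
g=\varphi(X_1)\,\tilde q,\qquad \tilde q=q_0^{\mathsf T}\sum_ar_a\tau_aw_0.
$$

This is a martingale difference, so $\mathrm{AV}(\psi)=\mathbb E\tilde q^2$. The normalization $\Phi Q=I_2$ gives $\mathbb E\tilde q=0$ and $\mathbb E[\tilde q\,r_{X_0}]=1$.

The columns of $Q$ lie in the row space of $V$. Hence $\tilde q=P(u)(c_1+c_2r_{X_0})$ for constants $c_1,c_2$, where $u=X_{1-k}\dots X_0$. Invariance under reversing all signs, together with $\mathbb E\tilde q=0$, forces $c_1=0$. Thus

$$
\mathbb E[\tilde q\mid X_0=a]=c_2\,p_ar_aM_a,\qquad M_a=\sum_{|x|=k-1}\big(P(xa)/p_a\big)^2.
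$$

By (2), the $M_a$ are within a factor $e^{4A}$ of one another. Jensen's inequality now gives

$$
\mathbb E\tilde q^2\ge\frac{\sum_ap_a^3r_a^2M_a^2}{\big(\sum_ap_a^2r_a^2M_a\big)^2}\ge e^{-8A}\,\frac{\varepsilon(1-\varepsilon)^2/4}{\varepsilon^2(1-\varepsilon)^2}=\frac{e^{-8A}}{4\varepsilon}.\qquad\square
$$

## 5 Conclusions and Future Work

For a fixed forgetting rate and dependence strength $A\le1$, we have shown that

- the best learning equation has worst-case loss $1+\Theta(A^2m)$, and canonical-correlation weights achieve this order;
- poor conditioning raises the loss of that pair at most logarithmically, and never beyond order $m$;
- choosing the indicator to minimize $\kappa$ can cost an unbounded factor, even in dimension two.

The scope of these results leaves several questions open:

- The dimension is assumed known, and the sample size tends to infinity before the string length does. Proposition 2 suggests that strings of length about $m$ might suffice, but we have not proved this. The sample size at which the asymptotics take hold may still depend on the conditioning.
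- The upper bound holds for every $A$, but we have not determined the sharp dependence on large $A$, or on $\theta$ as it approaches one. Processes with forbidden words are not covered.
- The benchmark is the class of all $m$-dimensional OOMs, on which the learning equation is consistent. An estimator restricted to a smaller class, such as state-emission HMMs, can do better on that class.
- The lower bound uses seven symbols. For a binary alphabet, Proposition 5 imposes no constraint, and we do not know the worst-case loss.
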